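\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Value of Interaction for Relays with Local Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source with $M$ antennas reaches a destination through $L$ single-antenna relays, each of which knows only its own fading coefficients. The relays take turns on one digital link, which is heard by everyone except the source. For i.i.d.\ Rayleigh fading we determine the degrees of freedom for every link rate and every number of turns. If each relay speaks at most $\rho$ times, then $d\le\min\{M,L\}$ degrees of freedom require a link with pre-log exactly $d+d(d-1)/(2\rho)$ for integer $d$, with linear interpolation in between. Unrestricted interaction therefore attains the cutset bound in pre-log. Over large finite fields the answer is different: for every packet length, no amount of interaction gains more than one degree of freedom over a single pass of Gaussian elimination. This follows from a new reverse hypercontractive inequality. In particular, with $M=L$, one symbol per fading state, link pre-log $L$ and unrestricted interaction, the Gaussian network has $L$ degrees of freedom and its finite-field model has at most $\sqrt{2L}+1$.
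\end{abstract}

\section{Introduction}

Cover's primitive relay channel \cite{cover} isolates a basic difficulty of relaying. A node that cannot decode must describe its observation over a digital link, and part of the link is then spent on noise. If $I$ is the relay's message and $X^n$ is the codeword, this part is $H(I|X^n)$. The cutset bound \cite{CEG} ignores it. Lower bounds on it were obtained by geometric arguments in \cite{WO,WBO}. Liu and \"Ozg\"ur \cite{LO}, building on \cite{LHV}, obtained such bounds from reverse hypercontractivity: they smooth the relay's decision functions into an estimate of $I$ that an independent receiver can compute. Further improvements of the cutset bound appear in \cite{EGN,Liu}, and in \cite{GLL} for two relays.

For a fixed Gaussian network these corrections remain bounded as the signal-to-noise ratio grows, because the cutset bound is achievable within a constant \cite{ADT}. The same holds under fading, provided that the destination is told all the fading coefficients \cite{KOE}. This proviso hides a cost. A coefficient known only to a relay is noise to the destination, and the precision with which it is needed grows with the signal-to-noise ratio. Schemes that account for this cost are studied in \cite{Kang,Xu,Song}, but the upper bounds we know of remove it by revealing the coefficients \cite{Xu,Song}. Over finite fields the same cost is the header of random linear network coding \cite{Ho,Chou}. One may hope to reduce it by letting the relays talk to one another. The bounds above do not say how much this can save.

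In this paper we answer the question for $L$ single-antenna relays that share a link and serve a source with $M$ antennas. The source may use any code and the relays any functions. There are two main results.
\begin{itemize}
\item Under i.i.d.\ Rayleigh fading, with at most $\rho$ turns per relay, an integer number $d\le\min\{M,L\}$ of degrees of freedom costs an overhead of exactly $d(d-1)/(2\rho)$ in the pre-log of the link (Theorem~\ref{thm:g}). Thus $\rho$ turns divide the overhead by $\rho$, and no protocol does better.
\item Over $\F_q$, with packets of $T$ symbols and $q\to\infty$, one turn per relay achieves the same formula with $T$ in place of $\rho$. Any number of further turns adds at most one degree of freedom (Theorem~\ref{thm:f}). The converse is explicit for every $q$.
\end{itemize}
When the destination knows the coefficients, the Gaussian and finite-field networks have the same degrees of freedom, and the second is often used as a guide to the first. With local knowledge and interaction they can differ by a factor of order $\sqrt L$ (Corollary~\ref{cor:sep}).

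The finite-field converse follows the plan of \cite{LO} with a new smoothing operator. Its analysis combines pairwise independent sampling \cite{CG} with Marton's sequential coupling \cite{Marton}. The Gaussian converse instead draws several codewords that explain the same observation, and shows that together they reveal the relay's channel. Counting such collisions is the idea behind Kaufman's proof of the projection theorem \cite{Kaufman}, the analysis of linear hashing in \cite{ADMPT}, and aligned image sets \cite{DJ}. The potential that we track through the protocol is a multiscale relative of the density-restoring partitions of \cite{GPW}.

The Gaussian scheme is classical iterative refinement \cite{Moler} applied to an approximate triangular factorization. Low-precision preconditioning has also been used to save communication in distributed regression \cite{Ghadiri}, and quadratic communication lower bounds for linear algebra appear in \cite{SW,VWW}. Those works concern a given instance. In our problem the source chooses the set of possible solutions and codes over many instances, and the converses must cover every such choice.

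Section~\ref{sec:prob} defines the model and Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} states the results and derives the converses from two lemmas. The lemmas and the achievability statements are proved in Section~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:prob}

In slot $t$ the source sends $X_t$ and relay $i\in\{1,\dots,L\}$ observes $Z_{i,t}$. The destination has no observation of its own. We consider two channels.

\emph{Gaussian channel.} Here $X_t\in\mathbb{C}^M$, every codeword satisfies $\sum_{t=1}^n\|X_t\|^2\le nP$, and
\begin{align}
Z_{i,t}=(H_{i,t},\;H_{i,t}X_t+N_{i,t}).
\end{align}
The noise $N_{i,t}$ and the $M$ entries of the row vector $H_{i,t}$ are $\mathcal{CN}(0,1)$.

\emph{Finite-field channel.} Here $X_t\in\F_q^{M\times T}$ consists of $M$ packets of length $T$, and
\begin{align}
Z_{i,t}=(H_{i,t},\;H_{i,t}X_t),
\end{align}
where $H_{i,t}$ is uniform on $\F_q^{1\times M}$.

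In both cases all coefficients and noises are independent of one another and of the message. We write $X$, $Z_i$ and $H_i$ for the sequences of length $n$. A code of rate $R$ for a link of rate $C_0$ consists of the following:
\begin{enumerate}
\item A codebook of $\lceil e^{nR}\rceil$ words, from which $X$ is selected by a uniform message.
\item A schedule $i_1,\dots,i_k$ of relays. At step $l$, relay $i_l$ broadcasts $I_l\in\mathcal I_l$, a function of $Z_{i_l}$ and $I_1,\dots,I_{l-1}$. The alphabets satisfy $\sum_l\ln|\mathcal I_l|\le nC_0$.
\item A decoder, which is a function of the transcript $\Pi=(I_1,\dots,I_k)$.
\end{enumerate}
The source does not hear the link. The model also describes a cloud radio network in which the processor repeats to the relays, free of charge, whatever it receives.

A code has \emph{$\rho$ turns} if no relay appears more than $\rho$ times in the schedule. Let $C_\rho(C_0)$ be the supremum of the rates at which such codes achieve vanishing average error probability as $n\to\infty$. We write $\rho=\infty$ when the schedule is unrestricted. Relays that do not listen to one another are a special case of $\rho=1$.

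\begin{prop}\label{prop:fano}
If a code has error probability $P_e$ and $\mu:=P_eR+\frac1n\ln2$, then
\begin{align}
H(X|\Pi)\le n\mu,\qquad I(X;\Pi)\ge n(R-\mu),\qquad H(\Pi|X)\le n(C_0-R+\mu).
\end{align}
\end{prop}
\begin{proof}
The first two bounds follow from Fano's inequality, since $X$ is a function of the message and $\Pi$ depends on the message only through $X$. The third follows from $H(\Pi|X)=H(\Pi)-I(X;\Pi)$.
\end{proof}

A converse therefore amounts to a lower bound on $H(\Pi|X)$ for transcripts that determine $X$.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Information is measured in nats, and $h(\cdot)$ is differential entropy. We write $W_x$ for the law of $Z_i$ given $X=x$, and $W_x(f)$ for the integral of $f$ under this law. Define
\begin{align}
\beta(d):=\sum_{j\ge1}(d-j)^+ .
\end{align}
This equals $d(d-1)/2$ at nonnegative integers and is linear between them. For $r\ge0$ and $\rho\ge1$, let $D_\rho(r)$ be the unique solution $d\ge0$ of
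\begin{align}\label{eq:D}
d+\frac{\beta(d)}{\rho}=r,
\end{align}
and put $D_\infty(r):=r$.

\subsection{Protocols}
We use three standard facts. First, for every transcript $\pi$ there are $\{0,1\}$-valued functions $f_{i,\pi}$ such that
\begin{align}\label{eq:rect}
1\{\Pi=\pi\}=\prod_{i=1}^Lf_{i,\pi}(z_i)
\end{align}
for all inputs $z_1,\dots,z_L$. The function $f_{i,\pi}$ checks that the messages of relay $i$ agree with $\pi$. We regard the relay functions as defined on all inputs, including those that no codeword can produce.

Second, since the $Z_i$ are independent given $X$,
\begin{align}\label{eq:sum}
\sum_{i=1}^LI(Z_i;\Pi|X)\le I(Z_1,\dots,Z_L;\Pi|X)\le H(\Pi|X).
\end{align}

Third, let $V$ be a prefix of the transcript and let $U$ be any random variable. Put $B=(X,(Z_{i'})_{i'\ne i})$. Then
\begin{align}\label{eq:comm}
I(X;Z_i|V,U)\le I(B;Z_i|V,U)\le I(B;Z_i|U).
\end{align}
Indeed, given the earlier messages, each message is a function of $Z_i$ or a function of $B$. By the chain rule, conditioning on it cannot increase the mutual information between them (compare \cite{AC}).

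\subsection{Reverse hypercontractivity}
The inequalities used in \cite{LO} have the form
\begin{align}\label{eq:rhc}
\E[\ln\Lambda f]\ge(1+\theta)\ln\E[f],\qquad 0\le f\le1,
\end{align}
where $\Lambda$ is a smoothing operator and $\theta>0$. For discrete channels, \cite{LO} uses the semigroup estimate of \cite{MOS}. Making $\Lambda$ independent of the input then costs a term proportional to $\alpha-1$, where $\alpha=\sum_z\max_xP_{Z|X}(z|x)$. Our finite-field channel has $\alpha$ of order $q^T$, so that bound gives nothing on the scale of $\ln q$. Lemma~\ref{lem:rhc} provides a substitute whose error is logarithmic in $\ln q$.

\subsection{Entropy across scales}
This subsection concerns the Gaussian channel with $P\ge4$. Put
\begin{align}
s_*:=\lceil\log_2\sqrt P\,\rceil,\qquad \eta:=1+\ln(1+s_*)=O(\ln\ln P).
\end{align}
The letter $c$ denotes constants that depend only on $M$ and may change from line to line.

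A \emph{scale vector} is an element $s\in\{0,\dots,s_*\}^n$. Let $[x]_s$ list, for each $t$, the dyadic cube of side $2^{s_t}$ in $\mathbb C^M=\mathbb R^{2M}$ that contains $x_t$. Put $\ell(s):=\sum_ts_t\ln4$. Any random scale vector $S$ has $H(S)\le n\eta$. For a random variable $V$ and $a\ge0$, define
\begin{align}\label{eq:Phi}
\Phi_a(V):=\sup_S\big\{H(X|V,S,[X]_S)-a\,\E\,\ell(S)\big\},
\end{align}
where $S$ ranges over all random scale vectors jointly distributed with $(X,V)$. Informally, $\Phi_a(V)$ is the uncertainty about $X$, given $V$, in excess of $a$ complex dimensions per slot and per scale.

Clearly $0\le\Phi_a(V)\le H(X|V)$. For the constant vector $s=(s_*,\dots,s_*)$, the cubes $[X]_s$ are indexed by $2Mn$ integers whose mean absolute values average to at most $2$, by the power constraint. Hence $H([X]_s)\le cn$. With $\emptyset$ denoting a constant,
\begin{align}\label{eq:start}
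\Phi_a(\emptyset)\ge\big(H(X)-an\ln(4P)-cn\big)^+ .
\end{align}

\section{Main Results}\label{sec:main}

\subsection{Gaussian channels}

\begin{thm}\label{thm:g}
For the Gaussian channel, all $M,L\ge1$, $r\ge0$ and $\rho\in\{1,2,\dots,\infty\}$,
\begin{align}
\lim_{P\to\infty}\frac{C_\rho(r\ln P)}{\ln P}=\min\{M,\,L,\,D_\rho(r)\}.
\end{align}
\end{thm}

The cutset bound is $\min\{M,L,r\}$. Take $M=L=r$, so that this bound equals $L$. As $L$ grows, a fixed number $\rho$ of turns gives $(1+o(1))\sqrt{2\rho L}$ degrees of freedom. To retain a fixed fraction $\lambda\in(0,1)$ of the cutset bound, $(1+o(1))\lambda^2L/(2(1-\lambda))$ turns are necessary and sufficient.

The converse rests on a bound for the progress made in one turn.

\begin{lem}\label{lem:turn}
Let $P\ge4$ and $0<\epsilon\le1$. Let $V$ be a prefix of the transcript, and let $V'$ consist of $V$ and the next message, which is sent by relay $i$. Then
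\begin{align}\label{eq:turn}
\sum_{j=1}^{M-1}\big[\Phi_{j+\epsilon}(V)-\Phi_{j+\epsilon}(V')\big]\le I(Z_i;V'|X)+\frac{cn\eta}{\epsilon}.
\end{align}
\end{lem}

The right side contains everything revealed so far about the channel and noise of relay $i$, including what it said in earlier turns. The same description can thus be used once in each turn, which explains the factor $\rho$.

\begin{proof}[Proof of the converse in Theorem~\ref{thm:g}]
The cutset bound gives $R\le C_0$ and $R\le\min\{M,L\}\ln P+O(1)$. This settles the case $\rho=\infty$.

For finite $\rho$, sum \eqref{eq:turn} over the at most $\rho L$ messages. The left side telescopes. Each relay speaks at most $\rho$ times and $I(Z_i;V'|X)\le I(Z_i;\Pi|X)$, so \eqref{eq:sum} gives
\begin{align}
\sum_{j=1}^{M-1}\big[\Phi_{j+\epsilon}(\emptyset)-\Phi_{j+\epsilon}(\Pi)\big]\le\rho H(\Pi|X)+\frac{c\rho Ln\eta}{\epsilon}.
\end{align}
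Apply \eqref{eq:start}, the bound $\Phi_a(\Pi)\le H(X|\Pi)$, and Proposition~\ref{prop:fano}. Dividing by $n$ and letting $n\to\infty$, we find that every achievable $R$ satisfies
\begin{align}
\sum_{j=1}^{M-1}\big(R-(j+\epsilon)\ln(4P)-c\big)^+\le\rho(C_0-R)+\frac{c\rho L\eta}{\epsilon}.
\end{align}
Let $d\le M$ be the upper limit of $C_\rho(r\ln P)/\ln P$. Divide by $\ln P$, and let $P\to\infty$ and then $\epsilon\to0$. We obtain $\beta(d)\le\rho(r-d)$, that is, $d\le D_\rho(r)$.
\end{proof}

\begin{rem}
The scheme in Section~\ref{sec:ach} encodes each antenna separately. Theorem~\ref{thm:g} therefore also gives the sum degrees of freedom when the source is replaced by $M$ independent single-antenna users, each of power $P$.
\end{rem}

\subsection{Finite-field channels}

For $2\le j\le M$, introduce a fictitious receiver that observes
\begin{align}
Y_j=(G_t,\;G_tX_t)_{t\le n},
\end{align}
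where the $G_t$ are uniform on $\F_q^{j\times M}$ and independent of each other and of everything else. This receiver can imitate a relay. In each slot, independently, it tosses a fair coin and outputs one of the following:
\begin{itemize}
\item the pair $(aG_t,\,aG_tX_t)$, with $a$ uniform on the nonzero rows in $\F_q^{1\times j}$;
\item a uniform element of $\F_q^{1\times M}\times\F_q^{1\times T}$.
\end{itemize}
Let $(\Lambda_jf)(y)$ be the expectation of $f$ at the resulting sequence when $Y_j=y$. The Markov operator $\Lambda_j$ does not depend on the input. The next lemma bounds the losses in \eqref{eq:rhc} for all these operators together.

\begin{lem}\label{lem:rhc}
Put $\kappa:=2M+2T\ln(eM\log_2q)$. For every input $x$ and every $[0,1]$-valued $f$ with $W_x(f)>0$,
\begin{align}\label{eq:newrhc}
\sum_{j=2}^M\E\big[\ln(\Lambda_jf)(Y_j)\,\big|\,X=x\big]\ge(M-1+T)\ln W_x(f)-n\kappa .
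\end{align}
\end{lem}

\begin{thm}\label{thm:f}
Consider the finite-field channel with any $q,M,L,T$. If $R=dT\ln q$ is achievable with any number of turns, then $d\le\min\{M,L\}$ and
\begin{align}\label{eq:header}
C_0-R\ge\beta(d-1)\ln q-2L\Big(\frac MT+\ln(eM\log_2q)\Big).
\end{align}
Moreover, for fixed $M,L,T$, $r\ge0$ and $\rho\in\{1,2,\dots,\infty\}$, every limit point of $C_\rho(rT\ln q)/(T\ln q)$ as $q\to\infty$ lies between
\begin{align}\label{eq:fdof}
\min\{M,L,D_T(r)\}\quad\text{and}\quad\min\{M,L,D_T(r)+1\}.
\end{align}
\end{thm}

\begin{proof}[Proof of the converse]
The bound on $d$ is the cutset bound. Given $Y_j=y$, run the protocol on $L$ independent imitations. By \eqref{eq:rect}, the resulting transcript has the distribution
\begin{align}
Q_j(\pi|y)=\prod_{i=1}^L(\Lambda_jf_{i,\pi})(y),
\end{align}
whereas $\mathbb P[\Pi=\pi|X=x]=\prod_iW_x(f_{i,\pi})$. Nonnegativity of relative entropy gives $H(\Pi|Y_j)\le-\E\ln Q_j(\Pi|Y_j)$.

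Since $Y_j$ and $\Pi$ are independent given $X$, we may condition on $(X,\Pi)$ and apply Lemma~\ref{lem:rhc} to each $f_{i,\Pi}$. Summing over $i$ yields
\begin{align}
\sum_{j=2}^MH(\Pi|Y_j)\le(M-1+T)H(\Pi|X)+nL\kappa .
\end{align}
By the same conditional independence, this is equivalent to
\begin{align}\label{eq:levels}
\sum_{j=2}^MI(X;\Pi|Y_j)\le T\,H(\Pi|X)+nL\kappa .
\end{align}
Each term on the left is nonnegative, and is at least
\begin{align}
I(X;\Pi)-I(X;Y_j)\ge n(R-\mu)-njT\ln q .
\end{align}
Apply Proposition~\ref{prop:fano} to the right side of \eqref{eq:levels} and let $n\to\infty$. Since $\sum_{j=2}^M(d-j)^+=\beta(d-1)$ for $d\le M$, we obtain \eqref{eq:header}.

As $q\to\infty$, \eqref{eq:header} gives $d+\beta(d-1)/T\le r$, and hence $d\le D_T(r)+1$.
\end{proof}

\begin{rem}
The bound \eqref{eq:header} is also informative for a fixed field, including $\F_2$. If $d,T\to\infty$ with $L,M=O(d)$, the overhead is at least $(\frac12-o(1))d^2$ field symbols per slot. Ordinary headers for $d$ packets occupy $d^2$ symbols. In this regime, source precoding, nonlinear relaying and interaction together can save at most half of them asymptotically.
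\end{rem}

Since $d+\beta(d)\ge d^2/2$, we have $D_1(r)\le\sqrt{2r}$. The two theorems give the following separation.

\begin{cor}\label{cor:sep}
Let $M=L=r$ and $T=1$, and allow unrestricted interaction. The Gaussian network has $L$ degrees of freedom. The finite-field network has at most $\sqrt{2L}+1$.
\end{cor}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:turn}}

Write $Z=Z_i$, and write $H_t$, $N_t$ for the coefficients and noise of this relay. Note that $V'$ contains $V$ and is a function of $(V,Z)$.

\emph{Step 1: One observation removes at most one dimension.} We claim that for every $a\ge0$,
\begin{align}\label{eq:step1}
\Phi_{a+1}(V)\le\Phi_a(V,Z)+cn\eta .
\end{align}
Take any $S$ admissible for $\Phi_{a+1}(V)$, drawn independently of everything else given $(X,V)$. Put $U=(S,[X]_S)$. By \eqref{eq:comm},
\begin{align}\label{eq:s1a}
H(X|V,U)-H(X|V,Z,U)\le h(Z|U)-h(Z|B,U).
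\end{align}
As $U$ is a function of $(X,S)$,
\begin{align}
h(Z|B,U)\ge h(Z|B)-H(S)\ge h(H^n)+n\ln(\pi e)-n\eta .
\end{align}
Let $\bar X_t$ be the lower corner of the cube of $X_t$ listed in $U$, and put
\begin{align}
\xi_t:=2^{-S_t}\big(H_t(X_t-\bar X_t)+N_t\big).
\end{align}
Then $|\xi_t|\le\sqrt{2M}\,\|H_t\|+|N_t|$, so $\E|\xi_t|^2\le c$ and $h(\xi_t)\le c$. Translating by $H_t\bar X_t$ and rescaling gives
\begin{align}
h(Z|U)\le h(H^n)+\E\,\ell(S)+\sum_th(\xi_t)\le h(H^n)+\E\,\ell(S)+cn .
\end{align}
The right side of \eqref{eq:s1a} is therefore at most $\E\,\ell(S)+cn\eta$. Also $H(X|V,Z,U)\le\Phi_a(V,Z)+a\E\,\ell(S)$ by \eqref{eq:Phi}. Taking the supremum over $S$ proves \eqref{eq:step1}.

\emph{Step 2: Codewords that explain the same observation are in general position.} For $1\le j\le M-1$, put $\Psi_j:=\Phi_{j-1+\epsilon}(V,Z)$. Choose $S_j$ within $1$ of the supremum that defines $\Psi_j$, with the $S_j$ conditionally independent given $(X,V,Z)$. Set $U_j=(S_j,[X]_{S_j})$ and $\ell_j=\E\,\ell(S_j)$, so that
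\begin{align}\label{eq:opt}
H(X|V,Z,U_j)\ge\Psi_j+(j-1+\epsilon)\ell_j-1 .
\end{align}
Draw $X^{(j)}$ from the conditional law of $X$ given $(V,Z,U_j)$, using fresh randomness for each $j$. Write $F_j=(X,X^{(1)},\dots,X^{(j-1)})$. Then
\begin{itemize}
\item $(X^{(j)},V,Z,U_j)$ has the same law as $(X,V,Z,U_j)$;
\item $X^{(j)}$ is independent of $F_j$ given $(V,Z,U_j)$.
\end{itemize}
In particular, $X^{(j)}$ lies in the cubes listed in $U_j$.

Let $A_{j,t}$ be the complex affine span of $X_t,X_t^{(1)},\dots,X_t^{(j-1)}$, which has dimension at most $j-1$. Let $e_{j,t}$ be the distance from $X_t^{(j)}$ to $A_{j,t}$. Define a finer scale vector by
\begin{align}
S'_{j,t}:=\min\big\{S_{j,t},\ \lfloor\log_2\max\{1,e_{j,t}\}\rfloor\big\},\qquad \ell_j':=\E\,\ell(S_j').
\end{align}
If $S'_{j,t}<S_{j,t}$, then $e_{j,t}<2^{S'_{j,t}+1}$.

A cube of side $2^s$ contains at most $c\,4^{(j-1)(s-s')}$ dyadic cubes of side $2^{s'}$ that come within $2^{s'+1}$ of a given flat of complex dimension at most $j-1$. To see this, enlarge the flat to dimension exactly $j-1$. The small cubes are disjoint and lie in a neighborhood of a piece of the flat, whose volume is at most $c\,4^{s(j-1)}4^{s'(M-j+1)}$. Each of them has volume $4^{s'M}$. It follows that
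\begin{align}
H\big([X^{(j)}]_{S_j'}\,\big|\,U_j,F_j,S_j'\big)\le(j-1)(\ell_j-\ell_j')+cn .
\end{align}
Therefore
\begin{align}
H(X|V,Z,U_j)&=H(X^{(j)}|V,Z,U_j,F_j)\\
&\le H(S_j')+H\big([X^{(j)}]_{S_j'}\big|U_j,F_j,S_j'\big)+H\big(X^{(j)}\big|V,Z,S_j',[X^{(j)}]_{S_j'}\big)\\
&\le cn\eta+(j-1)(\ell_j-\ell_j')+\Psi_j+(j-1+\epsilon)\ell_j' .\label{eq:compete}
\end{align}
In \eqref{eq:compete} we used that $(X^{(j)},V,Z)$ has the law of $(X,V,Z)$, so that $S_j'$ is admissible in the definition of $\Psi_j$. Comparison with \eqref{eq:opt} gives $\epsilon(\ell_j-\ell_j')\le cn\eta$. Since $1+e_{j,t}^2\ge4^{S'_{j,t}}$, we conclude that
\begin{align}\label{eq:spread}
\sum_t\E\ln(1+e_{j,t}^2)\ge\ell_j'\ge\ell_j-\frac{cn\eta}{\epsilon}.
\end{align}

\emph{Step 3: These codewords reveal the channel.} Put
\begin{align}
\Delta_{j,t}:=X_t^{(j)}-X_t,\qquad K_t:=\mathbf I+\sum_{j=1}^{M-1}\Delta_{j,t}\Delta_{j,t}^* .
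\end{align}
Add the rank-one terms to $\mathbf I$ one at a time. Before the $j$th term is added, the matrix is positive definite and acts as the identity on the orthogonal complement of the earlier $\Delta$'s. The projection of $\Delta_{j,t}$ on that complement has length $e_{j,t}$. The matrix determinant lemma thus gives
\begin{align}\label{eq:det}
\det K_t\ge\prod_{j=1}^{M-1}(1+e_{j,t}^2).
\end{align}
Since $(X^{(j)},Z)$ has the law of $(X,Z)$, the residual $H_tX_t+N_t-H_tX_t^{(j)}$ is $\mathcal{CN}(0,1)$. Hence $\E|H_t\Delta_{j,t}|^2\le4$, and $\E[H_tK_tH_t^*]\le5M$.

Let $F=(X,X^{(1)},\dots,X^{(M-1)})$, which determines $K_t$. Compare the conditional law of $H_t$ given $F$ with the density $v\mapsto\pi^{-M}\det K_t\,\exp(-vK_tv^*)$. Nonnegativity of relative entropy gives
\begin{align}
h(H_t|F)\le M\ln\pi+5M-\E\ln\det K_t .
\end{align}
Since $h(H^n|X)=nM\ln(\pi e)$, \eqref{eq:spread} and \eqref{eq:det} imply
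\begin{align}\label{eq:lower}
I(Z;F|X)\ge I(H^n;F|X)\ge\sum_{j=1}^{M-1}\ell_j-\frac{cn\eta}{\epsilon}.
\end{align}

\emph{Step 4: An upper bound on the same information.} By the chain rule,
\begin{align}\label{eq:chain}
I(Z;F|X)\le I(Z;V'|X)+\sum_{j=1}^{M-1}I(Z;X^{(j)}|V',F_j).
\end{align}
For each $j$,
\begin{align}
I(Z;X^{(j)}|V',F_j)&\le H(S_j)+I(Z,F_j;X^{(j)}|V',U_j)\label{eq:u1}\\
&=H(S_j)+H(X|V',U_j)-H(X|V,Z,U_j)\label{eq:u2}\\
&\le n\eta+\Phi_{j+\epsilon}(V')-\Psi_j+\ell_j+1,\label{eq:u3}
\end{align}
where
\begin{itemize}
\item \eqref{eq:u1} holds because $U_j$ is a function of $S_j$ and $F_j$;
\item \eqref{eq:u2} uses the two properties of $X^{(j)}$ listed in Step 2;
\item \eqref{eq:u3} uses \eqref{eq:opt} and the bound $H(X|V',U_j)\le\Phi_{j+\epsilon}(V')+(j+\epsilon)\ell_j$ from \eqref{eq:Phi}.
\end{itemize}
Combine \eqref{eq:lower}, \eqref{eq:chain} and \eqref{eq:u3}. The terms $\ell_j$ cancel, leaving
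\begin{align}
\sum_{j=1}^{M-1}\big[\Psi_j-\Phi_{j+\epsilon}(V')\big]\le I(Z;V'|X)+\frac{cn\eta}{\epsilon}.
\end{align}
Finally, $\Psi_j\ge\Phi_{j+\epsilon}(V)-cn\eta$ by \eqref{eq:step1}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rhc}}

In this proof $v$ denotes a row in $\F_q^{1\times M}$. Fix $j$, let $G$ be uniform on $\F_q^{j\times M}$, and put
\begin{align}
\lambda_G(v):=\mathbb P[aG=v\,|\,G],\qquad k_G(v):=\tfrac12\lambda_G(v)+\tfrac12q^{-M-T},
\end{align}
where $a$ is a uniform nonzero row. Thus $k_{G_t}(v)$ is the probability that the imitation in slot $t$ equals $(v,vx_t)$. Let $u:=M\log_2q\ge1$.

\emph{Step 1: A coupling in one slot.} Let $\varphi$ be a probability density with respect to the uniform law on rows. We construct a conditional law $p(v|G)$ under which $v$ has marginal density $\varphi$ and
\begin{align}\label{eq:one}
\E\ln\frac{p(v|G)}{\varphi(v)k_G(v)}\le2+T\ln q\,\Big(\mathbb P\big[u^2\varphi(v)>q^{j-1}\big]+\frac1u\Big).
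\end{align}

Put $\theta=q^{j-1}/u^2$, $\varphi'=\varphi\,1\{\varphi\le\theta\}$, and $s(G)=\sum_v\lambda_G(v)\varphi'(v)$. For each nonzero $a$, the row $aG$ is uniform. Two rows $aG$ and $a'G$ are independent unless $a$ and $a'$ are proportional, which happens for a fraction $(q-1)/(q^j-1)\le q^{1-j}$ of all pairs. The second moment of $\varphi'$ under the uniform law is at most $\theta$. Hence
\begin{align}
\E\,s(G)=1-\mathbb P[\varphi(v)>\theta],\qquad \operatorname{Var}s(G)\le q^{1-j}\theta=u^{-2},
\end{align}
where $v$ has density $\varphi$. Consequently
\begin{align}\label{eq:w}
w:=\E(1-s(G))^+\le\mathbb P[\varphi(v)>\theta]+1/u .
\end{align}

Define
\begin{align}
p_0(v|G)&:=\frac{\lambda_G(v)\varphi'(v)}{\max\{1,s(G)\}},\\
p_1(v|G)&:=\frac{(1-s(G))^+}{w}\Big(\varphi(v)q^{-M}-\E\,p_0(v|G)\Big),
\end{align}
with $p_1=0$ if $w=0$. The last bracket is nonnegative because $\E\lambda_G(v)=q^{-M}$, and its sum over $v$ is $w$. Thus $p=p_0+p_1$ is a conditional law with the required marginal.

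We have $p_0\le\varphi\lambda_G$ and $p_1\le\varphi q^{-M}/w$, and $p_1$ has mean total mass $w$. Apply the log-sum inequality to the two summands of $p$ and of $k_G$. It bounds the left side of \eqref{eq:one} by
\begin{align}
(1-w)\ln2+w\ln\frac{2q^T}{w}\le\ln2+\frac1e+wT\ln q .
\end{align}
Together with \eqref{eq:w}, this proves \eqref{eq:one}.

\emph{Step 2: Many slots.} Put $g(v^n)=f\big((v_t,v_tx_t)_{t\le n}\big)$ and
\begin{align}
\nu(v^n):=\frac{q^{-nM}g(v^n)}{W_x(f)},\qquad \varphi_t:=q^M\nu(v_t|v^{t-1}).
\end{align}
On the support of $\nu$ we have $g=W_x(f)\prod_t\varphi_t$. Since $g\le1$,
\begin{align}\label{eq:kl}
\sum_t\E_\nu\ln\varphi_t\le-\ln W_x(f).
\end{align}

Generate $v_1,\dots,v_n$ in order, applying Step 1 in slot $t$ to $G_t$ and the density $q^M\nu(\cdot|v^{t-1})$. Call the conditional law used there $p_t$. As $G_t$ is independent of the past, $v^n$ has law $\nu$, whatever the value of $j$. Given $X=x$,
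\begin{align}
(\Lambda_jf)(Y_j)\ge\sum_{v^n}g(v^n)\prod_tk_{G_t}(v_t).
\end{align}
Jensen's inequality for the conditional law $\prod_tp_t$ of $v^n$ given $G^n$, followed by \eqref{eq:one}, gives
\begin{align}
\E[\ln(\Lambda_jf)(Y_j)|X=x]&\ge\ln W_x(f)-\sum_t\E\ln\frac{p_t}{\varphi_t\,k_{G_t}(v_t)}\\
&\ge\ln W_x(f)-2n-T\ln q\sum_t\Big(\nu\big[u^2\varphi_t>q^{j-1}\big]+\frac1u\Big).\label{eq:perlevel}
\end{align}

\emph{Step 3: Summing over $j$.} The number of $j\ge2$ with $q^{j-1}<u^2\varphi_t$ is at most $\big(2\ln u+(\ln\varphi_t)^+\big)/\ln q$. Also $\E_\nu(\ln\varphi_t)^+\le\E_\nu\ln\varphi_t+1/e$, because $y\ln(1/y)\le1/e$. Sum \eqref{eq:perlevel} over $2\le j\le M$, and use \eqref{eq:kl} and $M\ln q/u=\ln2$. The left side of \eqref{eq:newrhc} is then at least
\begin{align}
(M-1+T)\ln W_x(f)-2Mn-nT\big(2\ln u+1/e+\ln2\big).
\end{align}
Since $1/e+\ln2<2$, this proves \eqref{eq:newrhc}. \hfill$\square$

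\subsection{Proof of achievability in Theorems~\ref{thm:g} and~\ref{thm:f}}\label{sec:ach}

It suffices to achieve, for each integer $1\le m\le\min\{M,L\}$, the pre-log $m$ with link pre-log $m+\beta(m)/\rho$ in the Gaussian case and $m+\beta(m)/T$ in the finite-field case. Other points follow by time sharing, with $m=0$ allowed. All slots are processed in parallel, so time sharing adds no turns. An $O(1)$ excess in the link rate is removed by leaving a vanishing fraction of slots idle. The Gaussian case $\rho=\infty$ follows because $D_\rho(r)\to r$ as $\rho\to\infty$.

\emph{Gaussian channel.} Use $m$ antennas and relays $1,\dots,m$, which speak in this order in each of $\rho$ passes. We describe one slot, with input $x\in\mathbb C^m$, $\|x\|^2\le P$. Relay $k$ has the row $H_k\in\mathbb C^{1\times m}$ and the output $y_k=H_kx+N_k$. Put $\delta=P^{-1/(2\rho)}$.

Every transmitted number is rounded to a square grid. If it falls outside a prescribed disc, or is undefined, it is replaced by $0$. The discs will be large enough that this never happens in the good slots defined below.

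In its first turn, relay $k$ announces a row $\hat w_k$ whose first $k-1$ entries are $0$ and whose $k$th entry is $1$. Having heard $\hat w_1,\dots,\hat w_{k-1}$, it computes by elimination the decomposition
\begin{align}\label{eq:elim}
H_k=\alpha_kw_k+\sum_{i<k}\gamma_{k,i}\hat w_i,
\end{align}
where $w_k$ also has this form. It obtains $\hat w_k$ by rounding the last $m-k$ entries of $w_k$ to a grid of step $\delta$. Let $\hat W$ be the unit upper triangular matrix with rows $\hat w_k$.

Fix $b_0>1$. Call the slot \emph{good} if $\|H_k\|\le b_0$, $|N_k|\le b_0$ and $|\alpha_k|\ge1/b_0$ for all $k$. This event does not depend on $x$. The pivot $\alpha_k$ is the $k$th entry of $H_k$ minus a quantity independent of that entry, so $\mathbb P[|\alpha_k|<1/b_0]\le b_0^{-2}$. A slot is therefore bad with probability at most some $p>0$ that is independent of $P$ and tends to $0$ as $b_0\to\infty$.

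In a good slot, induction on $k$ shows that the $\gamma_{k,i}$, the $\hat w_k$ and $\hat W^{-1}$ are $O(1)$. Here and in the next paragraph, implied constants depend only on $m$ and $b_0$. Each announced entry takes $O(\delta^{-2})$ values.

Before each pass, all relays and the destination hold a common estimate $\hat x$, initially $0$. Suppose that the slot is good and that $e=x-\hat x$ satisfies $\|e\|\le\sigma$, where $\sigma$ is a known number with $\delta\sigma\ge1$. Relay $k$ computes
\begin{align}\label{eq:resid}
z_k:=\frac1{\alpha_k}\Big(y_k-H_k\hat x-\sum_{i<k}\gamma_{k,i}\hat z_i\Big)
\end{align}
and announces its rounding $\hat z_k$ to a grid of step $\delta\sigma$. By \eqref{eq:elim},
\begin{align}
z_k=w_ke+\frac1{\alpha_k}\Big(N_k-\sum_{i<k}\gamma_{k,i}(\hat z_i-\hat w_ie)\Big).
\end{align}
Induction on $k$ gives $\hat z_k=\hat w_ke+O(\delta\sigma)$. In particular $\hat z_k=O(\sigma)$, so it takes $O(\delta^{-2})$ values. Everyone then replaces $\hat x$ by $\hat x+\hat W^{-1}\hat z$. The new error is at most $A\delta\sigma$, for a constant $A=A(m,b_0)\ge1$.

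In pass $\tau$ we may therefore take $\sigma=(A\delta)^{\tau-1}\sqrt P$, which satisfies $\delta\sigma\ge1$ for $\tau\le\rho$. After $\rho$ passes the error is at most $A^\rho$, independently of $P$. The relays have sent $\rho m+m(m-1)/2$ numbers, each costing $\rho^{-1}\ln P+O(1)$ nats. The link rate is thus $(m+\beta(m)/\rho)\ln P+O(1)$.

Let each antenna use the alphabet $\mathcal A$ of points of modulus at most $\sqrt{P/m}$ in a square grid of step $3A^\rho$. Then $\ln|\mathcal A|=\ln P-O(1)$, and rounding $\hat x$ recovers $x$ in every good slot. By the Gilbert--Varshamov bound, for $p<1/4$ there is a code in $\mathcal A^n$ with minimum distance greater than $4pn$ and at least $2^{-n}|\mathcal A|^{(1-4p)n}$ words. Use such a code on each antenna. With probability tending to one there are at most $2pn$ bad slots, and then all $m$ words are decoded. The pre-log is $m(1-4p)$. Let $b_0\to\infty$.

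\emph{Finite-field channel.} Use $m$ packets, and make one pass of \eqref{eq:elim} and \eqref{eq:resid} without rounding and with $\hat x=0$. Relay $k$ sends $m-k$ coefficients and the $T$ symbols of $z_k=w_kx$, or zeros if $\alpha_k=0$. This costs $(mT+\beta(m))\ln q$ nats. Each pivot is uniform on $\F_q$, so the destination recovers $x$ except in a set of slots that does not depend on the input, and each slot belongs to this set with probability at most $p=m/q$. The same outer code, now over the alphabet $\F_q^{m\times T}$, achieves the rate $(1-4m/q)\,mT\ln q-\ln2$ for $q>4m$. Letting $q\to\infty$ gives the lower bound in \eqref{eq:fdof}. \hfill$\square$

\section{Discussion}

The two models differ because a complex number can be known approximately. A Gaussian relay uses its exact channel to subtract the public estimate in \eqref{eq:resid}. The same coarse description of that channel then serves again at the next scale. Theorem~\ref{thm:f} shows that over a finite field no protocol can imitate this, up to one degree of freedom.

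This also bears on the question raised in \cite{LO} of how far reverse hypercontractivity reaches when the relay's message has large entropy. Over finite fields it reaches that regime, and it handles all relays and all turns at once. For Gaussian fading, no inequality like \eqref{eq:newrhc} can hold with $T=1$ and error $o(n\ln P)$. Such an inequality would imply the analogue of \eqref{eq:levels} for every protocol, which Theorem~\ref{thm:g} contradicts for $M,L\ge3$ and large $\rho$. A Gaussian converse has to use the number of turns, as Lemma~\ref{lem:turn} does.

Several questions remain open. We have not closed the gap of one degree of freedom in \eqref{eq:fdof}. Our Gaussian converse does not cover fading that is constant over blocks of several slots, since Step 3 needs fresh entropy in the coefficients of every slot. It does cover $\rho$ rounds of simultaneous messages, but our scheme is sequential, so the exact tradeoff in that model is not determined here.

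\end{document}
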